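\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{cite}

\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Existence Proof for Smooth Solutions\\ to Portfolio Liquidation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the semilinear parabolic equation with infinite terminal value that governs the liquidation of a portfolio in a primary market and a dark pool. Graewe, Horst and S\'er\'e showed that it has a classical solution, in the sense of analytic semigroups, if the factor process is uniformly elliptic with bounded Lipschitz coefficients, the cost coefficients are continuous, the risk and impact coefficients are bounded, and the impact coefficient is smooth and bounded away from zero. We give a short proof of this theorem that does not need the smoothness assumption. After division by the blow-up rate, the solution is the fixed point of an increasing concave map acting between two constants. One iteration, which converges uniformly at a geometric rate, constructs it on the whole time interval.
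\end{abstract}

\section{Introduction}

A trader who has to close a large position by a deadline pays more for it the less time remains. In market impact models of the type introduced by Almgren \& Chriss~\cite{AC}, the value function therefore explodes at the deadline. If the costs are driven by a diffusion, the Hamilton--Jacobi--Bellman (HJB) equation reduces to a semilinear parabolic equation with terminal value $+\infty$. The main theorem of Graewe, Horst \& S\'er\'e~\cite[Theorem~2.9]{GHS} states that this equation has a smooth solution.

Two methods are in use for such singular problems; see Ackermann et al.~\cite{AKP} for a recent account. The first is penalization: one solves the problem for finite terminal values, compares the solutions, bounds them independently of the terminal value, and passes to the limit \cite{Popier06,AJK,GHQ,KP}. The regularity of the limit is a further question, studied by Popier~\cite{Popier16}. The second is the asymptotic method of~\cite{GHS}, developed further in \cite{HX,GP,AKP}. In~\cite{GHS} a comparison principle for viscosity solutions identifies the leading term of the solution. The remainder solves an equation with a singular nonlinearity, which is expanded in a binomial series and treated by a contraction in a weighted space on a short time interval. The local solution is then continued with the help of a priori estimates. Since the leading term involves the impact coefficient, this coefficient has to be differentiated twice.

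This paper gives a direct proof. We divide the unknown by its blow-up rate, a function of time alone. The quotient solves an equation of logistic type, for which a small constant is a strict subsolution and a large constant is a supersolution. With a power of time as integrating factor, the variation of constants formula becomes an \emph{average} of an increasing concave function of the unknown. Concavity forces the iterates to converge uniformly on the whole time interval. No approximating terminal values, viscosity solutions, expansion or continuation argument are needed. The only results quoted concern the linear equation, and they belong to the semigroup theory on which~\cite{GHS} relies as well.

The tools are classical. Adding a linear term to make a nonlinearity increasing is the basis of monotone iteration; see Sattinger~\cite{Sattinger}. The convergence argument is that of Du's fixed point theorem for increasing concave operators~\cite[Theorem~3.1]{Du}, which builds on Krasnosel'ski\u{\i}~\cite{Kras}; we include its few lines. The closest work on liquidation is by Souza \& Thamsten~\cite{ST}. For a model with bounded continuous cost coefficients and no dark pool, they construct viscosity solutions of the penalized equations by monotone iteration and then let the penalty tend to infinity. Our added linear term is the unpenalized counterpart of theirs. What we contribute is a form of the singular problem to which Du's argument applies directly.

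Section~\ref{sec-setting} states the problem and the results. Section~\ref{sec-existence} proves the existence theorem. Section~\ref{sec-complements}, which is not needed for that proof, recovers the terminal asymptotics and discusses the continuity of the individual second derivatives. Sources for the linear theory are given in the Appendix.

\medskip
\textit{Notational conventions.} We write $U$ for the Banach space of bounded continuous functions on $\mathbb R^d$ and $\|\cdot\|$ for the supremum norm in all variables. Inequalities between functions hold pointwise, and numbers are identified with constant functions. The H\"older spaces of functions with values in a Banach space $E$ are denoted by $C^\alpha(I;E)$ and $C^{1+\alpha}(I;E)$. A property holds on $[0,T^-]$ if it holds on $[0,s]$ for each $s<T$.

\section{Setting, assumptions and main results}\label{sec-setting}

\subsection{The control problem and its HJB equation}

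Fix $T>0$, $p>1$ and $\theta\geq0$, and put $\beta:=1/(p-1)$. The factor process and its generator are
\[
dY_s=b(Y_s)\,ds+\sigma(Y_s)\,dW_s,\qquad \mathcal L=\tfrac12\tr(\sigma\sigma^*D_y^2)+\langle b,D_y\rangle ,
\]
where $W$ is an $n$-dimensional Brownian motion. In the model of~\cite{GHS} the position follows $dX_s=-\xi_s\,ds-\pi_s\,dN_s$. Here $\xi$ is the trading rate, $\pi$ is the order placed in the dark pool, and $N$ is a Poisson process of intensity $\theta$. Subject to $X_T=0$, the trader minimizes
\[
E\left[\int_t^T\eta(Y_s)|\xi_s|^p+\theta\gamma(Y_s)|\pi_s|^p+\lambda(Y_s)|X_s|^p\,ds\right].
\]
For a value function of the form $v(t,y)|x|^p$ with $v\geq0$, the HJB equation becomes
\begin{equation}\label{pde-v}
\left\{\begin{aligned}
&-\partial_tv(t,y)-\mathcal Lv(t,y)-F(y,v(t,y))=0, &&(t,y)\in[0,T)\times\mathbb R^d,\\
&\lim_{t\to T}v(t,y)=+\infty &&\text{locally uniformly on }\mathbb R^d,
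\end{aligned}\right.
\end{equation}
where
\[
F(y,v)=\lambda(y)-\frac{v^{\beta+1}}{\beta\eta(y)^\beta}+\theta h(y,v)-\theta v,
\qquad
h(y,v)=\frac{\gamma(y)v}{(\gamma(y)^\beta+v^\beta)^{1/\beta}},\quad h(y,0)=0.
\]

\begin{assumption}\label{ass}
The functions $b:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times n}$ are Lipschitz continuous, the functions $\eta,\gamma,\lambda:\mathbb R^d\to[0,\infty)$ are continuous, and
\begin{itemize}
\item[(A1)] the eigenvalues of $\sigma\sigma^*$ are bounded away from zero;
\item[(A2)] $\|b\|+\|\sigma\|<\infty$;
\item[(A3)] $\|\eta\|+\|\lambda\|<\infty$ and $\kappa_0:=\inf\eta>0$.
\end{itemize}
\end{assumption}

These are the hypotheses of \cite[Theorem~2.9]{GHS} without its condition (A4), which requires that $\eta\in C^2$ and that $\mathcal L\eta$ be bounded. The coefficient $\gamma$ may be unbounded. As in~\cite{GHS}, the domain of $\mathcal L$ is
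\[
D(\mathcal L)=\Big\{f\in\bigcap\nolimits_{q\geq1}W^2_{q,loc}(\mathbb R^d): f,\mathcal Lf\in U\Big\},
\]
equipped with the graph norm.

\begin{definition}\label{def}
A \emph{classical solution} to \eqref{pde-v} is a nonnegative function $v\in C([0,T^-];D(\mathcal L))\cap C^1([0,T^-];U)$ that satisfies the terminal condition and satisfies the equation at every point.
\end{definition}

\subsection{Heuristics and the main theorem}

If $\eta$ is constant and $\lambda=\theta=0$, then $\eta(T-t)^{-1/\beta}$ solves \eqref{pde-v}. In general we expect the same rate of explosion. The linear term $-\theta v$ of $F$ can be absorbed by an exponential factor. We therefore measure the solution against
\[
\phi(t):=e^{-\theta t}\,t^{-1/\beta},\qquad 0<t\leq T.
\]

\begin{theorem}\label{thm-main}
Under Assumption~\ref{ass}, problem \eqref{pde-v} has a classical solution $v$ such that
\begin{equation}\label{regularity}
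v\in C^\alpha([0,T^-];D(\mathcal L))\cap C^{1+\alpha}([0,T^-];U)\qquad\text{for every }\alpha\in(0,1).
\end{equation}
Moreover, $m\,\phi(T-t)\leq v(t,y)\leq M\phi(T-t)$ on $[0,T)\times\mathbb R^d$ for some constants $0<m<M$.
\end{theorem}

The expansion from which the construction in~\cite{GHS} starts can be read off afterwards.

\begin{corollary}\label{cor-asymptotics}
Let Assumption~\ref{ass} hold and let $\eta\in D(\mathcal L)$, as is the case under (A4). Then the solution constructed for Theorem~\ref{thm-main} satisfies $\|(T-t)^{1/\beta}v(t,\cdot)-\eta\|=O(T-t)$ as $t\to T$.
\end{corollary}

The word ``classical'' needs a comment. Definition~\ref{def} is the usual one in semigroup theory, and \eqref{regularity} is the regularity displayed and proved in \cite[Theorem~2.9]{GHS}. However, \cite[Definition~2.6]{GHS} uses the same word for solutions of class $C^{1,2}$, for which every second derivative in $y$ is continuous. Part (ii) below shows that the theorem cannot be read in that sense in general, even under (A4).

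\begin{proposition}\label{prop-C12}\leavevmode
\begin{itemize}
\item[(i)] Let Assumption~\ref{ass} hold. If $d=1$, or if $\eta,\gamma,\lambda$ are locally H\"older continuous, then the solution in Theorem~\ref{thm-main} is of class $C^{1,2}$ on $[0,T)\times\mathbb R^d$.
\item[(ii)] For $d=2$ there are coefficients satisfying Assumption~\ref{ass} and (A4) for which \eqref{pde-v} has no solution of class $C^{1,2}$.
\end{itemize}
\end{proposition}

\section{Construction of the solution}\label{sec-existence}

Assumption~\ref{ass} is in force from now on. The operator $\mathcal L$ generates an analytic semigroup $(P_t)$ in $U$. For a bounded continuous function $g:(0,T]\to U$ consider
\begin{equation}\label{duhamel}
u(t)=\int_0^tP_{t-s}\,g(s)\,ds .
\end{equation}
We use three standard facts, in which $\alpha\in(0,1)$ is arbitrary; see the Appendix.
\begin{itemize}
\item[(L1)] $P_t1=1$, and $P_tf\geq0$ whenever $f\geq0$.
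\item[(L2)] $u\in C^\alpha([0,T];U)$.
\item[(L3)] If $g\in C^\alpha([\varepsilon,T];U)$ for all $\varepsilon\in(0,T)$, then $u\in C^\alpha([\varepsilon,T];D(\mathcal L))\cap C^{1+\alpha}([\varepsilon,T];U)$ for all such $\varepsilon$, and $u'=\mathcal Lu+g$ on $(0,T]$.
\end{itemize}

We reverse time and write
\[
v(T-t,y)=\phi(t)z(t,y).
\]
Since $\phi'/\phi=-\theta-1/(\beta t)$ and $t\phi(t)^\beta=e^{-\beta\theta t}$, the differential equation in \eqref{pde-v} is equivalent to
\begin{equation}\label{pde-z}
\partial_tz=\mathcal Lz+\frac1t\,G(t,y,z),\qquad (t,y)\in(0,T]\times\mathbb R^d,
\end{equation}
where, for $r\geq0$,
\begin{equation}\label{def-G}
G(t,y,r)=\frac r\beta\left(1-\Big(\frac{e^{-\theta t}r}{\eta(y)}\Big)^{\beta}\right)+R(t,y,r),
\qquad
R(t,y,r)=t\,\frac{\lambda(y)+\theta h(y,\phi(t)r)}{\phi(t)} .
\end{equation}
Any solution to \eqref{pde-z} that stays above a positive constant yields the required terminal behavior of $v$. The following lemma collects what we need to know about $G$.

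\begin{lemma}\label{lemma-G}
There are constants $m\in(0,\kappa_0)$, $M>\|\eta\|$, $c>0$ and $k>1$ such that, for all $(t,y)\in(0,T]\times\mathbb R^d$,
\begin{itemize}
\item[(i)] $G(t,y,m)\geq c$ and $G(t,y,M)\leq0$;
\item[(ii)] $r\mapsto kr+G(t,y,r)$ is nondecreasing and concave on $[m,M]$.
\end{itemize}
Furthermore, $G$ is continuous, and for each $\varepsilon\in(0,T)$ it is Lipschitz continuous in $(t,r)\in[\varepsilon,T]\times[m,M]$, uniformly in $y$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{h-min}
h(y,v)=\min_{0\leq a\leq1}\big\{\gamma(y)a^p+v(1-a)^p\big\},
\end{equation}
the minimum being attained at $a=v^\beta/(\gamma(y)^\beta+v^\beta)$ if $v>0$. Hence $h$ is continuous, $0\leq h(y,v)\leq v$, and $h(y,\cdot)$ is nondecreasing, concave and $1$-Lipschitz. Together with (A3), this gives the last assertion. It also shows that $R$ is nondecreasing and concave in $r$ and, as $\phi$ is decreasing, that
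\begin{equation}\label{R-bound}
0\leq R(t,y,r)\leq t(\Lambda+\theta r),\qquad \Lambda:=\|\lambda\|/\phi(T).
\end{equation}
For $m:=\kappa_0/2$ we obtain $G(t,y,m)\geq m(1-2^{-\beta})/\beta=:c$. We also obtain
\[
G(t,y,M)\leq\frac M\beta\left(1-\Big(\frac{e^{-\theta T}M}{\|\eta\|}\Big)^{\beta}\right)+T(\Lambda+\theta M),
\]
which is negative for a sufficiently large $M>\|\eta\|$. This proves (i). The first summand of $G$ in \eqref{def-G} is concave in $r$, and on $[m,M]$ its derivative is at least $-p(M/\kappa_0)^\beta$. Thus (ii) holds with $k:=p(M/\kappa_0)^\beta$.
\end{proof}

Multiplying \eqref{pde-z} by $t^k$ turns it into
\begin{equation}\label{pde-u}
(\partial_t-\mathcal L)(t^kz)=t^{k-1}\big(kz+G(t,y,z)\big).
\end{equation}
Accordingly, on the convex set
\[
\mathcal I:=\{z:(0,T]\to U\text{ continuous}:\ m\leq z\leq M\},
\]
which is complete in the supremum norm, we define
\begin{equation}\label{Gamma}
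(\Gamma z)(t):=t^{-k}\int_0^ts^{k-1}P_{t-s}\big[kz(s)+G(s,\cdot,z(s))\big]\,ds .
\end{equation}
Elements of $\mathcal I$ are not required to have a limit at $t=0$.

\begin{proposition}\label{prop-fixed-point}
The operator $\Gamma$ maps $\mathcal I$ into itself and has a fixed point $z^*\in\mathcal I$. There is $\rho\in[0,1)$ such that $\|\Gamma^jz-z^*\|\leq\rho^j(M-m)$ for all $z\in\mathcal I$ and $j\geq0$.
\end{proposition}

\begin{proof}
Let $z\in\mathcal I$. By Lemma~\ref{lemma-G}, the bracket in \eqref{Gamma} is a continuous $U$-valued function of $s$ that lies between $km+c$ and $kM$. Hence $\Gamma z$ is continuous on $(0,T]$ by (L2). From (L1) and $t^{-k}\int_0^ts^{k-1}\,ds=1/k$ we get $m+c/k\leq\Gamma z\leq M$, that is,
\begin{equation}\label{range}
(1-\rho)M+\rho m\leq\Gamma z\leq M,\qquad \rho:=1-\frac{c}{k(M-m)}\in[0,1).
\end{equation}
So $\Gamma$ maps $\mathcal I$ into itself. By (L1) and Lemma~\ref{lemma-G}(ii), it is order preserving and concave.

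We now argue as in Du's theorem and claim that
\begin{equation}\label{du}
\Gamma^jz\geq(1-\rho^j)\,\Gamma^j\tilde z+\rho^jm\qquad\text{for all }z,\tilde z\in\mathcal I,\ j\geq0 .
\end{equation}
For $j=0$ this says $z\geq m$. Suppose it holds for $j$, and apply $\Gamma$. Monotonicity, concavity and \eqref{range} give
\begin{align*}
\Gamma^{j+1}z&\geq(1-\rho^j)\,\Gamma^{j+1}\tilde z+\rho^j\,\Gamma m\\
&\geq(1-\rho^j)\,\Gamma^{j+1}\tilde z+\rho^j\big((1-\rho)\,\Gamma^{j+1}\tilde z+\rho m\big)
=(1-\rho^{j+1})\,\Gamma^{j+1}\tilde z+\rho^{j+1}m ,
\end{align*}
which proves the claim. Since $z$ and $\tilde z$ can be interchanged, \eqref{du} implies
\[
\|\Gamma^jz-\Gamma^j\tilde z\|\leq\rho^j(M-m).
\]
Taking $\tilde z=\Gamma^iz$, we see that $\Gamma^jz$ converges at the stated rate to some $z^*\in\mathcal I$. By the same inequality, the limit does not depend on $z$. The iterates of $m$ increase and those of $M$ decrease, so $\Gamma^jm\leq z^*\leq\Gamma^jM$. Applying $\Gamma$ and letting $j\to\infty$ yields $\Gamma z^*=z^*$.
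\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $\alpha\in(0,1)$. The function $u(t):=t^kz^*(t)$ is of the form \eqref{duhamel} with the bounded continuous function
\[
g(s)=s^{k-1}\big(kz^*(s)+G(s,\cdot,z^*(s))\big).
\]
By (L2), $z^*\in C^\alpha([\varepsilon,T];U)$ for every $\varepsilon\in(0,T)$. By the Lipschitz property in Lemma~\ref{lemma-G}, the same is true of $g$. Now (L3) shows that $z^*\in C^\alpha([\varepsilon,T];D(\mathcal L))\cap C^{1+\alpha}([\varepsilon,T];U)$ and that $z^*$ satisfies \eqref{pde-u}, hence \eqref{pde-z}. Therefore $v(t):=\phi(T-t)z^*(T-t)$ satisfies \eqref{regularity} and the differential equation in \eqref{pde-v}. The bounds on $v$ follow from $m\leq z^*\leq M$, and the lower one shows that $v(t,\cdot)\to+\infty$ uniformly as $t\to T$.
\end{proof}

\section{Terminal asymptotics and second derivatives}\label{sec-complements}

Since the iteration converges from every starting point, sharper barriers give sharper estimates. Those used next are similar to the barriers in \cite[Corollary~3.2]{GHS}.

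\begin{proof}[Proof of Corollary~\ref{cor-asymptotics}]
Put $C:=\|\mathcal L\eta\|+\Lambda+2\theta M$. Because $m<\kappa_0$ and $M>\|\eta\|$, the functions $z_\pm(t):=\eta\pm C\min\{t,\delta\}$ belong to $\mathcal I$ for some $\delta\in(0,T]$. For $s\leq\delta$, it follows from \eqref{def-G}, \eqref{R-bound} and $1-e^{-\beta\theta s}\leq\beta\theta s$ that
\[
G(s,\cdot,z_-(s))\geq0\geq s(-C-\mathcal L\eta),\qquad
G(s,\cdot,z_+(s))\leq s(\Lambda+2\theta M)\leq s(C-\mathcal L\eta).
\]
The functions $t^kz_\pm$ belong to $C^1([0,\delta];D(\mathcal L))$ and vanish at $t=0$. Integrating the derivative of $s\mapsto P_{t-s}(s^kz_\pm(s))$ gives
\[
z_\pm(t)=t^{-k}\int_0^ts^{k-1}P_{t-s}\big[kz_\pm(s)+s(\pm C-\mathcal L\eta)\big]\,ds,\qquad 0<t\leq\delta .
\]
Thus $z_-\leq\Gamma z_-$ and $\Gamma z_+\leq z_+$ on $(0,\delta]$. As $(\Gamma z)(t)$ involves only the values of $z$ on $(0,t]$, we may iterate these inequalities. Proposition~\ref{prop-fixed-point} then yields $z_-\leq z^*\leq z_+$ on $(0,\delta]$. Hence $t^{1/\beta}v(T-t)=e^{-\theta t}z^*(t)=\eta+O(t)$ in $U$.
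\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-C12}]
(i) Let $B$ be a ball and $q>d$. By the closed graph theorem and the Sobolev embedding, the maps $D(\mathcal L)\to W^2_q(B)\to C^1(\overline B)$ are continuous. So $v$, $\partial_tv$, $D_yv$ and $\mathcal Lv$ are jointly continuous. If $d=1$, then so is $D_y^2v=2(\mathcal Lv-bD_yv)/(\sigma\sigma^*)$.

Now let $\eta,\gamma,\lambda$ be locally H\"older continuous, and fix $s<T$. Comparing $\partial_tv$ with its difference quotient of small step $\tau>0$, we obtain from \eqref{regularity} that
\[
|\partial_tv(t,y)-\partial_tv(t,y')|\leq C\big(\tau^\alpha+|y-y'|/\tau\big),\qquad t\leq s,\quad y,y'\in B .
\]
The choice $\tau=|y-y'|^{1/2}$ shows that $\partial_tv(t,\cdot)$ is H\"older continuous on $B$, uniformly in $t\leq s$. The same holds for $F(\cdot,v(t,\cdot))$, since by \eqref{h-min} the function $h$ is $1$-Lipschitz in each of $\gamma(y)$ and $v$. By the equation it holds for $\mathcal Lv(t,\cdot)$ too. Interior elliptic regularity and the Schauder estimate \cite[Theorem~9.19 and Corollary~6.3]{GT} then bound $v(t,\cdot)$ in $C^{2+\nu}(\overline{B'})$, uniformly in $t\leq s$, for some $\nu>0$ and every smaller concentric ball $B'$. Since $t\mapsto v(t,\cdot)$ is continuous in $U$, the Arzel\`a--Ascoli theorem shows that it is continuous in $C^2(\overline{B'})$.

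(ii) We use a familiar type of counterexample for the Poisson equation; cf.\ \cite[Problem~4.9]{GT}. Let $\psi\in C^1(\mathbb R^2)$ have compact support, be smooth away from the origin, and equal $y_1y_2\,\ell(|y|)$ near the origin, where $\ell(r)=\log\log(1/r)$. As $r=|y|\to0$,
\[
\Delta\psi=y_1y_2\big(\ell''(r)+5\ell'(r)/r\big)\to0,\qquad \partial_1\partial_2\psi=\ell(r)+o(1)\to\infty .
\]
So the distributional Laplacian of $\psi$ belongs to $U$, while $\psi\notin C^2$. Take $\mathcal L=\Delta$, $p=2$, $\theta=0$, $\eta=\gamma=1$ and $\lambda=\|\Delta\psi\|-\Delta\psi$. Assumption~\ref{ass} and (A4) hold. If $v$ were a solution of class $C^{1,2}$, then
\[
-(\partial_t+\Delta)(v-\psi)=\|\Delta\psi\|-v^2
\]
in the sense of distributions on $(0,T)\times\mathbb R^2$, with a right-hand side of class $C^1$. Locally, $v-\psi$ would be the sum of the heat potential of a compactly supported $C^1$ function and a smooth solution of the homogeneous equation. Such a potential is of class $C^{1,2}$ \cite[Chapter~1]{Friedman}. Hence $\psi\in C^2$, a contradiction.
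\end{proof}

\section{Conclusion}

We obtained the existence theorem of~\cite{GHS} from a change of variables, one fixed point iteration and linear regularity theory. Under Assumption~\ref{ass} the blow-up rate is all that has to be known in advance, and smoothness of the impact coefficient enters only in the expansion at the terminal time. The construction rests on constant barriers and so uses the bounds in (A3). It does not cover unbounded impact or risk coefficients.

\appendix
\section{Appendix}

We give the sources for the linear facts of Section~\ref{sec-existence}. The coefficients of $\mathcal L$ are bounded and uniformly continuous, and $\mathcal L$ is uniformly elliptic. By \cite[Corollary~3.1.9]{Lunardi}, the operator $\mathcal L:D(\mathcal L)\to U$ is therefore sectorial and generates an analytic semigroup $(P_t)$. Its domain is not dense in $U$, which the theory in~\cite{Lunardi} allows.

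Fact (L1) follows from the usual representation $P_tf(y)=E[f(Y_t)]$, where $Y_0=y$. To verify it, let $f\in U$ and $w=(\mu-\mathcal L)^{-1}f$ for large $\mu>0$. By the It\^o formula for Sobolev functions \cite[Theorem~2.10.1]{Krylov}, the bounded process $e^{-\mu t}w(Y_t)+\int_0^te^{-\mu s}f(Y_s)\,ds$ is a martingale. So $w(y)$ is the Laplace transform at $\mu$ of $t\mapsto E[f(Y_t)]$. It is also that of $t\mapsto P_tf(y)$ \cite[Section~2.1]{Lunardi}. Both functions are continuous for $t>0$, so they coincide.

Fact (L2) is contained in \cite[Proposition~4.2.1]{Lunardi}.

For (L3) we use \cite[Theorem~4.3.1]{Lunardi}: if $g\in C^\alpha([a,T];U)$ and $x\in\overline{D(\mathcal L)}$, then $u(t)=P_{t-a}x+\int_a^tP_{t-s}g(s)\,ds$ solves $u'=\mathcal Lu+g$ on $(a,T]$ and belongs to $C^\alpha([\varepsilon,T];D(\mathcal L))\cap C^{1+\alpha}([\varepsilon,T];U)$ for every $\varepsilon\in(a,T)$. By the semigroup property, the function \eqref{duhamel} has this form with $a=\varepsilon/2$ and $x=u(a)$. This $x$ lies in $\overline{D(\mathcal L)}$ because $P_t$ maps $U$ into $D(\mathcal L)$ for $t>0$.

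{\small
\begin{thebibliography}{99}

\bibitem{AKP} J.~Ackermann, T.~Kruse, and A.~Popier, \emph{Time discretization of BSDEs with singular terminal condition using asymptotic expansion}, arXiv:2603.01838, 2026.

\bibitem{AC} R.~Almgren and N.~Chriss, \emph{Optimal execution of portfolio transactions}, J. Risk, 3 (2001), pp.~5--40.

\bibitem{AJK} S.~Ankirchner, M.~Jeanblanc, and T.~Kruse, \emph{BSDEs with singular terminal condition and a control problem with constraints}, SIAM J. Control Optim., 52 (2014), pp.~893--913.

\bibitem{Du} Y.~Du, \emph{Fixed points of increasing operators in ordered Banach spaces and applications}, Appl. Anal., 38 (1990), pp.~1--20.

\bibitem{Friedman} A.~Friedman, \emph{Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

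\bibitem{GHQ} P.~Graewe, U.~Horst, and J.~Qiu, \emph{A non-Markovian liquidation problem and backward SPDEs with singular terminal conditions}, SIAM J. Control Optim., 53 (2015), pp.~690--711.

\bibitem{GHS} P.~Graewe, U.~Horst, and E.~S\'er\'e, \emph{Smooth solutions to portfolio liquidation problems under price-sensitive market impact}, Stochastic Process. Appl., 128 (2018), pp.~979--1006; arXiv:1309.0474.

\bibitem{GP} P.~Graewe and A.~Popier, \emph{Asymptotic approach for backward stochastic differential equation with singular terminal condition}, arXiv:1906.05154, 2019.

\bibitem{HX} U.~Horst and X.~Xia, \emph{Continuous viscosity solutions to linear-quadratic stochastic control problems with singular terminal state constraint}, arXiv:1809.01972, 2018.

\bibitem{Kras} M.~A. Krasnosel'ski\u{\i}, \emph{Positive Solutions of Operator Equations}, Noordhoff, 1964.

\bibitem{KP} T.~Kruse and A.~Popier, \emph{Minimal supersolutions for BSDEs with singular terminal condition and application to optimal position targeting}, Stochastic Process. Appl., 126 (2016), pp.~2554--2592.

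\bibitem{Krylov} N.~V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{Lunardi} A.~Lunardi, \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}, Birkh\"auser, 1995.

\bibitem{Popier06} A.~Popier, \emph{Backward stochastic differential equations with singular terminal condition}, Stochastic Process. Appl., 116 (2006), pp.~2014--2056.

\bibitem{Popier16} A.~Popier, \emph{Integro-partial differential equations with singular terminal condition}, arXiv:1603.07907, 2016.

\bibitem{Sattinger} D.~H. Sattinger, \emph{Monotone methods in nonlinear elliptic and parabolic boundary value problems}, Indiana Univ. Math. J., 21 (1972), pp.~979--1000.

\bibitem{ST} M.~O. Souza and Y.~Thamsten, \emph{On regularized optimal execution problems and their singular limits}, arXiv:2101.02731, 2021.

\end{thebibliography}
}

\end{document}
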